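\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}

\title{An Exact SDP Approach For Quadratic Fractional Programming Problems With Any Fixed Number Of Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem (P) of minimizing a ratio of quadratic functions of $n$ variables under $m$ two-sided quadratic constraints. For $m=1$, the optimal value $\lambda^*$ can be obtained from a semi-definite program (SDP) through the S-lemma with equality. For $m\ge2$, the S-lemma with scalar multipliers is false. We prove an S-lemma with polynomial multipliers which holds for every $m$. It gives an explicit SDP of size $(n+m)^{O(m)}$, with coefficients affine in the data, in which a value $\lambda$ is feasible if and only if $\lambda\le\lambda^*$. The size is thus polynomial for each fixed $m$. No constraint qualification, compactness, attainment or genericity is assumed. A second SDP of the same order of size has value $\lambda^*$ and no duality gap whenever $\lambda^*$ is finite. The approach also decides whether (P) is well-defined or attained, and it covers the sum or the maximum of a fixed number of ratios whose denominators may change sign.
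\end{abstract}

\section{Introduction}\label{sec:1}
We are concerned with the single ratio problem
\[
{\rm (P)}\quad \lambda^*=\inf\left\{\frac{f_1(x)}{f_2(x)}:x\in X\right\},\quad
X=\{x\in\R^n:u_i\le g_i(x)\le v_i,\ i=1,\dots,m\}.
\]
Here $f_1,f_2,g_1,\dots,g_m$ are arbitrary real polynomials of degree at most two, $u_i\in\R\cup\{-\infty\}$ and $v_i\in\R\cup\{+\infty\}$. Equality constraints correspond to $u_i=v_i$. As in \cite{NSX}, (P) is called {\it well-defined} if $f_2>0$ on $X$. This is our only standing assumption, and Sect.~\ref{sec:4} shows how to test it and how to remove it. The problem may be infeasible ($\lambda^*=+\infty$), unbounded below, or unattained.

A real number $\lambda$ satisfies $\lambda\le\lambda^*$ exactly when the system
\begin{equation}\label{sys}
f_1(x)-\lambda f_2(x)<0,\quad x\in X
\end{equation}
is unsolvable. Hence any theorem of the alternative for (\ref{sys}) whose certificate is a linear matrix inequality in $\lambda$ and the multipliers turns (P) into an SDP. For $m=1$, Nguyen, Sheu and Xia \cite{NSX} reduced (P) to one equality constraint $h(x)=x^TBx+2d^Tx=0$. They showed that (\ref{sys}) is then unsolvable if and only if
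\begin{equation}\label{scalar}
f_1-\lambda f_2+\mu h\ge0\ \hbox{ on }\R^n\ \hbox{ for some }\mu\in\R,
\end{equation}
under two hypotheses.

\medskip
\noindent{\bf Assumption A}\quad The function $h$ takes both signs.

\smallskip
\noindent{\bf Assumption B}\quad Some zero $\zeta$ of $h$ satisfies $x^TBx=0\Rightarrow(B\zeta+d)^Tx=0$.

\medskip
The case $m=1$ is by now well understood. Xia, Wang and Sheu \cite{XWS} determined all cases in which the equivalence with (\ref{scalar}) fails. Under Assumption A it can fail only when $h$ is affine. Wang and Xia \cite{WX} obtained an S-lemma with interval bounds, and Yang and Xia \cite{YX} studied the Lagrangian duality gap of the fractional problem. Recently, Wang, Sheu and Nguyen \cite{WSN} completed the description of unsolvable systems of two quadratic equations or inequalities.

For $m\ge2$, scalar multipliers no longer suffice. Exact SDP formulations are available for special classes. Beck and Teboulle \cite{BT} require, among other conditions, a rank-one optimal solution of the relaxation. K{\i}l{\i}n\c{c}-Karzan and Wang \cite{KW} require a rank-one generated constraint cone; see also \cite{AKK}. He, Liu and Tawarmalani \cite{HLT} transfer known convex hull descriptions to fractional objectives.

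Two other lines of work apply to general constraints. The first adds optimality conditions to a sum-of-squares relaxation. It includes the gradient ideal method \cite{NDS}, the Jacobian relaxation \cite{Nie} and its version for rational functions \cite{GWZ}, and relaxations based on the Fritz John conditions \cite{AM,Mai}. Their exactness is proved under attainment and further hypotheses. The known bounds on the relaxation order grow with $n$, so they give no SDP of polynomial size. The second line shows that a fixed number of quadratic constraints is tractable by algebraic algorithms. See Barvinok \cite{Bar}, Grigoriev and Pasechnik \cite{GP}, and Bienstock \cite{Bie}. These algorithms do not supply an S-lemma or an SDP formulation.

Our idea is to regard the Lagrange multipliers $\omega$ and a perturbation parameter $\tau$ as indeterminates. We prove that a sum-of-squares certificate needs only degree $O(m)$ in the original variables. High degrees occur only in $\omega$ and $\tau$, which are $O(m)$ in number. This leads to the following results.
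\begin{enumerate}
\item For all data, (\ref{sys}) is unsolvable if and only if an explicit linear matrix inequality system of size $(n+m)^{O(m)}$ is feasible (Theorem~\ref{main}). One SDP therefore has value $\lambda^*$ (Theorem~\ref{value}).
\item A second explicit SDP of size $(n+m)^{O(m)}$ and its conic dual both have value $\lambda^*$ whenever $\lambda^*$ is finite (Theorem~\ref{dual}).
\end{enumerate}
As in (\ref{scalar}), the coefficients of both programs are affine functions of the data. They are written down with no preprocessing and no case distinction. To our knowledge, no such formulation was known for general fixed $m$, even with $f_2=1$ and $X$ compact.

Several ingredients come from earlier work. Deforming a Fritz John system towards a diagonal one, and eliminating variables in the deformed system, is the method of Jeronimo, Perrucci and Tsigaridas \cite{JPT}. The polynomial number of critical points for fixed $m$ was computed by Nie and Ranestad \cite{NR}. Sums of squares on finite varieties go back to Parrilo \cite{Par}, with degree bounds for complete intersections in \cite{HQ}. Our perturbation of the numerator is that of the regularized S-lemma; see \cite[Theorem 2]{XWS}. What is new here is the certificate itself, together with the bounds which make it finite, exact and of polynomial size on degenerate instances.

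Section~\ref{sec:2} constructs the perturbed problem and proves the S-lemma. Section~\ref{sec:3} gives the formulation with strong duality. Section~\ref{sec:4} treats well-definedness, attainment and several ratios, and Section~\ref{sec:5} lists some open questions.

\section{Quadratic fractional programming problem with several two-sided quadratic constraints}\label{sec:2}
We first introduce a perturbation of (P) and study its optimality conditions. The S-lemma and the SDP follow from these preparations.

\subsection{The perturbed problem and its optimality conditions}\label{sec:2.1}
Write the finite bounds defining $X$ as $h_j(x)\ge0$, $j=1,\dots,p-1$, so that $1\le p\le2m+1$. Let $w=(x_0,x)$, and let $F_i(w)$, $H_j(w)$ be the quadratic forms with $F_i(1,x)=f_i(x)$ and $H_j(1,x)=h_j(x)$. Add the form
\[
H_p(w)=x_0^2-\tau^2|x|^2 .
\]
Throughout, $|x|^2$ denotes the polynomial $\sum x_l^2$. With slack variables $\xi\in\R^p$, put $z=(w,\xi)\in\R^N$, where $N=n+1+p$. For a vector $z$ of any length, let
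\[
D_j(z)=\sum_{l\ge1}l^{\,j-1}z_l^2,\qquad j=1,2,\dots
\]
We fix the integers
\begin{equation}\label{const}
\begin{gathered}
a=2p+2,\qquad b=2N,\qquad s=\binom{N+2a-1}{2a}\binom{2b+p+1}{p+1},\\
K=(N+2)^{3p+3}+1,\qquad M=4Ks^2,\qquad R=5M.
\end{gathered}
\end{equation}
They depend only on $n$ and $p$, and they are all $(n+m)^{O(m)}$. The perturbed data are
\begin{align*}
Q_j(z)&=H_j(w)-\xi_j^2+\tau^{2K}D_j(z),\qquad j=1,\dots,p,\\
Q_{p+1}(z)&=F_1(w)+\tau^2|w|^2+\tau^{2K}D_{p+1}(z),\\
Q_{p+2}(z)&=F_2(w)+\tau^{2K}D_{p+2}(z).
\end{align*}
The perturbed problem minimizes $Q_{p+1}/Q_{p+2}$ over
\[
V_\tau=\{z\in\R^N:|z|=1,\ Q_1(z)=\dots=Q_p(z)=0\}.
\]

For quadratic forms $G_1,\dots,G_r$ in $N'$ variables and $q\le r$, consider the system
\[
{\rm FJ}_q(G_1,\dots,G_r):\qquad G_1(z)=\dots=G_q(z)=0,\qquad \sum_{j=1}^r\omega_j\nabla G_j(z)=0 .
\]
A {\it solution} always has $z\ne0$ and $\omega\ne0$, and so defines a point of $\PP^{N'-1}\times\PP^{r-1}$. A polynomial has {\it bidegree} $(a',b')$ if it is homogeneous of degree $a'$ in $z$ and of degree $b'$ in $\omega$. These polynomials form a space $S_{a',b'}$. Those in the ideal generated by the $N'+q$ equations form a subspace $I_{a',b'}$.

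The Fritz John system of the perturbed problem is ${\rm FJ}_p(Q_1,\dots,Q_{p+2})$. We write its equations as
\begin{equation}\label{FJ}
E_i(\tau,z,\omega)=0,\qquad i=1,\dots,N+p.
\end{equation}
For this system $s=\dim S_{2a,2b}$. The first lemma explains why the degree in $z$ can be kept independent of $n$.

\begin{lemma}[Interpolation and ideal membership]\label{koszul}
Let $Z$ be the zero scheme of ${\rm FJ}_q(G_1,\dots,G_r)$ over a field, with $N',r\ge2$. Suppose that $Z$ is empty, or that $Z$ is finite and $r=q+2$. If $a'\ge2q+1$ and $b'\ge N'$, then the restriction map $S_{a',b'}\to H^0(Z,\mathcal O_Z(a',b'))$ is onto and its kernel is $I_{a',b'}$.
\end{lemma}
\begin{proof}
The Koszul complex of the equations is a resolution of $\mathcal O_Z$. Indeed, off $Z$ one of the equations is locally a unit. At a point of $Z$, the $N'+q$ equations cut out a finite scheme in a smooth variety of dimension $N'+q$, so they form a regular sequence.

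After twisting by $\mathcal O(a',b')$, the terms of the complex are direct sums of sheaves
\[
\mathcal O(a'-i-2j,\ b'-i),\qquad 0\le i\le N',\quad 0\le j\le q.
\]
Here $a'-i-2j>-N'$ and $b'-i\ge0$. On $\PP^{k-1}$ the sheaf $\mathcal O(e)$ has no higher cohomology if $e>-k$ \cite[Theorem III.5.1]{Har}. By the K\"unneth formula, no term of the complex has higher cohomology. The resolution therefore stays exact on taking global sections, which is the assertion.
\end{proof}

When $Z$ is finite and reduced, the lemma says that forms of bidegree $(a',b')$ take arbitrary values on $Z$, and that those vanishing on $Z$ lie in $I_{a',b'}$.

\begin{lemma}[The diagonal system]\label{diag}
(a) ${\rm FJ}_q(D_1,\dots,D_q)$ has no complex solution.

(b) At every complex solution of ${\rm FJ}_q(D_1,\dots,D_{q+2})$, the Jacobian in $(z,\omega)$ has rank $N'+q$, and $D_{q+1}(z)|\omega|^2\ne0$.
\end{lemma}
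\begin{proof}
Let $\pi(t)=\sum_{j=1}^r\omega_jt^{j-1}$ and $T=\{l:z_l\ne0\}$. The equations read
\[
\pi(l)z_l=0\quad(l=1,\dots,N'),\qquad \sum_{l\in T}l^{\,j-1}z_l^2=0\quad(j=1,\dots,q).
\]
The first group gives $|T|\le r-1$. Since Vandermonde matrices are nonsingular, the second gives $|T|\ge q+1$. This proves (a).

In (b) we get $|T|=q+1$, and the Vandermonde argument shows that $D_{q+1}(z)\ne0$. Moreover $\pi$ is a multiple of $\prod_{l\in T}(t-l)$. Thus $\omega$ is a multiple of a real vector, and $|\omega|^2\ne0$. A vector $(\dot z,\dot\pi)$ in the kernel of the Jacobian satisfies
\[
\pi(l)\dot z_l+\dot\pi(l)z_l=0,\qquad \sum_{l\in T}l^{\,j-1}z_l\dot z_l=0 .
\]
The first equations give $\dot z_l=0$ off $T$ and $\dot\pi\in\C\pi$. The second show that $(z_l\dot z_l)_{l\in T}$ is proportional to $(z_l^2)_{l\in T}$, so $\dot z\in\C z$. The kernel thus has dimension two, and there are $N'+q+2$ variables.
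\end{proof}

We shall use the following observation twice. Let $\delta\ge0$ be small, depending only on $n$ and $q$. For $w\in\R^{n+1}$ and $\gamma\in\R^q$,
\begin{equation}\label{lift}
\gamma_j+\delta|w|^2\ge0\ \ \forall j\quad\Longrightarrow\quad
\exists\,\xi\in\R^q:\ \gamma_j-\xi_j^2+\delta D_j(w,\xi)=0\ \ \forall j.
\end{equation}
Indeed, the equations have the form $(I-\delta\Gamma)(\xi_j^2)_j=(\gamma_j+\delta D_j(w,0))_j$, where $\Gamma$ is a fixed nonnegative matrix. The right side is nonnegative, and so is $(I-\delta\Gamma)^{-1}=\sum_k\delta^k\Gamma^k$. For fixed $w$ and bounded $\gamma$, the solution $\xi$ stays bounded as $\delta\to0$.

The next lemma is a {\L}ojasiewicz-type inequality whose exponent is polynomial in $n$. It determines the choice of $K$.

\begin{lemma}[The margin of unsolvability]\label{margin}
Let $P_1,\dots,P_q$, $q\ge2$, be quadratic forms on $\R^{n+1}$ whose coefficients are affine in a parameter $\varepsilon$. Suppose that, for every $\varepsilon>0$, only $w=0$ satisfies $P_j(w)\ge0$ for all $j$. Put $\kappa=(n+q+2)^{3q}$. Then there is $c>0$ such that, for all small $\varepsilon>0$,
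\[
\min_jP_j(w)\le-c\,\varepsilon^\kappa|w|^2,\qquad\forall w\in\R^{n+1}.
\]
\end{lemma}
\begin{proof}
Let $G_j=P_j(w)-\xi_j^2+\delta D_j(w,\xi)$, a form in $N'=n+1+q$ variables. Consider the matrix whose columns are the products of a monomial and an equation of ${\rm FJ}_q(G_1,\dots,G_q)$ that have bidegree $(2q+1,N')$. Its entries are linear in the coefficients of the $G_j$. Its number of rows is
\[
\kappa_0=\dim S_{2q+1,N'}\le (N')^{2q+1}(N'+1)^{q-1}\le\kappa .
\]
By Lemmas~\ref{koszul} and \ref{diag}(a), some $\kappa_0\times\kappa_0$ minor is nonzero when each $G_j$ is replaced by $D_j$. For the $G_j$ themselves, this minor is a polynomial $\Pi(\varepsilon,\delta)$ of degree at most $\kappa_0$, with a nonzero coefficient at $\delta^{\kappa_0}$. Write
\[
\Pi=\delta^i\big(\Pi_0(\varepsilon)+\delta\,\Pi_1(\varepsilon,\delta)\big),\qquad\Pi_0\ne0 .
\]
For small $\varepsilon>0$, $|\Pi_0(\varepsilon)|$ is at least a positive multiple of $\varepsilon^\kappa$. Hence there is $c>0$ such that $\Pi\ne0$ for small $\varepsilon>0$ and $0<\delta\le c\varepsilon^\kappa$. For these parameters $I_{2q+1,N'}=S_{2q+1,N'}$, so ${\rm FJ}_q(G_1,\dots,G_q)$ has no solution. That is, the gradients of the $G_j$ are independent at every nonzero common zero.

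Fix such an $\varepsilon$. Consider the set of $\delta\in(0,c\varepsilon^\kappa]$ for which the $G_j$ have a nonzero real common zero. It is relatively open by the implicit function theorem, and relatively closed by compactness of the unit sphere. For $\delta=0$ there is no such zero, by hypothesis. By compactness there is none for small $\delta$ either, so the set is empty.

If some $w\ne0$ had $P_j(w)\ge-c\varepsilon^\kappa|w|^2$ for all $j$, then (\ref{lift}) would give a nonzero common zero for $\delta=c\varepsilon^\kappa$. This is a contradiction.
\end{proof}

Below, the positive constants $c,C$ and those implied by $O(\cdot)$ may depend on anything that is held fixed as $\tau\to0$.

\begin{lemma}[The perturbed problem]\label{pert}
Let (P) be well-defined. The following hold for all sufficiently small real $\tau\ne0$.

(a) On $V_\tau$ we have $|w|^2\ge c$ and $Q_{p+2}\ge c\,\tau^{2K-2}$.

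(b) For a fixed real $\lambda\le\lambda^*$, we have $Q_{p+1}-\lambda Q_{p+2}>0$ on $V_\tau$.

(c) For a fixed $x\in X$, the set $V_\tau$ is nonempty and
\[
\lambda_\tau:=\min_{V_\tau}\frac{Q_{p+1}}{Q_{p+2}}\le\frac{f_1(x)}{f_2(x)}+O(\tau^2).
\]
For every minimizer $z_\tau$ there is a real unit vector $\omega_\tau$ such that $(z_\tau,\omega_\tau)$ solves (\ref{FJ}).
\end{lemma}
\begin{proof}
Put $\varepsilon=\tau^2$. On $V_\tau$ we have $\xi_j^2=H_j(w)+O(\varepsilon^K)$. This gives $H_j(w)\ge-C\varepsilon^K$ for all $j$. It also gives $1-|w|^2=|\xi|^2\le C|w|^2+C\varepsilon^K$, so $|w|^2\ge c$.

Let $P=F_2$ for (a), and $P=F_1-\lambda F_2+\varepsilon|w|^2$ for (b). If $\varepsilon>0$, a nonzero solution of $H_1,\dots,H_p\ge0$ has $x_0\ne0$ and $x/x_0\in X$. Hence $P>0$ at every such solution. Lemma~\ref{margin} therefore applies to $H_1,\dots,H_p,-P$, with $q=p+1$ and $\kappa=K-1$. It shows that on $V_\tau$
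\[
\min\{H_1,\dots,H_p,-P\}\le-c\,\varepsilon^{K-1}.
\]
For small $\varepsilon$ no $H_j$ is this negative, so $P\ge c\,\varepsilon^{K-1}$ on $V_\tau$. The forms in (a) and (b) differ from $P$ by $O(\varepsilon^K)$, which proves both statements.

For (c), $w=(1,x)$ satisfies $H_1,\dots,H_p\ge0$ when $\tau$ is small. By (\ref{lift}) there is a bounded $\xi$ with $Q_j(w,\xi)=0$ for $j\le p$. At this point the ratio, which is invariant under scaling, equals $f_1(x)/f_2(x)+O(\tau^2)$. The minimum exists by (a) and compactness. By homogeneity, $z_\tau$ minimizes $Q_{p+1}-\lambda_\tau Q_{p+2}$ over the cone $Q_1=\dots=Q_p=0$. The gradients of these $p+1$ forms at $z_\tau$ are thus linearly dependent, which gives $\omega_\tau$.
\end{proof}

We now treat $\tau$ as an indeterminate. Let $\LL=\R((\tau))$ be the field of formal Laurent series. Cramer's rule, applied to a nonzero minor of maximal size, gives the following fact.
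\begin{quote}
(C) Let a matrix over $\R[\tau]$ have at most $r$ rows and entries of degree at most $2K$. If a vector over $\R[[\tau]]$ is an $\LL$-linear combination of the columns, then $\tau^{2Kr}$ times the vector is an $\R[[\tau]]$-linear combination of the columns.
\end{quote}
From now on, $Z$ is the zero scheme of (\ref{FJ}) over $\R(\tau)$, and
\[
\theta=D_{p+1}(z)^{p+1}|\omega|^{2N}\in S_{a,b}.
\]
Note that $\theta\ge1$ when $z$ and $\omega$ are real unit vectors.

\begin{lemma}[The order of the poles]\label{poles}
The scheme $Z$ is finite and reduced, and $\theta$ vanishes nowhere on it. Let $\mathcal A$ be its coordinate algebra and $\mathcal A'=\mathcal A\otimes_{\R(\tau)}\LL$.

(a) If $U\in S_{2a,2b}$ has coefficients in $\R[\tau]$, then $\tau^{2M}U/\theta^2\in\mathcal A'$ is integral over $\R[[\tau]]$.

(b) Every element of $\mathcal A'$ that is integral over $\R[[\tau]]$ equals $G/(\tau^M\theta)$ for some $G\in S_{a,b}$ with coefficients in $\R[[\tau]]$.
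\end{lemma}
\begin{proof}
Consider the tuples $(G_1,\dots,G_{p+2})$ for which ${\rm FJ}_p$ has a solution where $\theta=0$ or the Jacobian has rank less than $N+p$. Projection along a projective variety is a closed map, so these tuples form an algebraic set defined over $\mathbb Q$. By Lemma~\ref{diag}(b), one of its defining polynomials is nonzero at $(D_1,\dots,D_{p+2})$. Since $\tau^{-2K}Q_j\to D_j$ as $\tau\to\infty$, the value of this polynomial at $(\tau^{-2K}Q_j)_j$ is a nonzero element of $\R(\tau)$. This proves the first assertion.

By Lemma~\ref{koszul}, the maps $G\mapsto G/\theta$ on $S_{a,b}$ and $U\mapsto U/\theta^2$ on $S_{2a,2b}$ are onto $\mathcal A$, with kernels $I_{a,b}$ and $I_{2a,2b}$. Choose monomials $e_1,\dots,e_d\in S_{a,b}$ such that the $\bar e_i=e_i/\theta$ form a basis of $\mathcal A$. In particular $d<s$. Complete $\theta e_1,\dots,\theta e_d$ to a basis of $S_{2a,2b}$ by products of a monomial and some $E_i$. Let $\Delta\ne0$ be the determinant of this basis with respect to the monomials. It and its cofactors are polynomials in $\tau$ of degree at most $2Ks$.

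Expand $e_ie_j$ in this basis. It follows that multiplication by $\Delta\bar e_i$ on $\mathcal A$ has a matrix whose entries are polynomials of degree at most $2Ks$. In particular $\Delta\bar e_i$ is integral over $\R[\tau]$. Expanding $U$ in the same way gives $\Delta^2U/\theta^2\in\sum_i\R[\tau]\,\Delta\bar e_i$. Since $\Delta$ divides $\tau^M$ in $\R[[\tau]]$, (a) follows.

The trace form of a reduced finite algebra in characteristic zero is nondegenerate. Hence
\[
\Theta=\det\big({\rm Tr}(\Delta\bar e_i\cdot\Delta\bar e_j)\big)_{i,j}
\]
is a nonzero polynomial of degree at most $4Ksd\le M$. Let $\alpha=\sum_i\alpha_i\Delta\bar e_i$ be integral over $\R[[\tau]]$, with $\alpha_i\in\LL$. Then ${\rm Tr}(\alpha\,\Delta\bar e_j)\in\R[[\tau]]$ for all $j$. By Cramer's rule, $\Theta\alpha_i\in\R[[\tau]]$, so $\tau^M\alpha_i\in\R[[\tau]]$. Take $G=\sum_i\tau^M\alpha_i\Delta e_i$.
\end{proof}

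The algebra $\mathcal A'$ is a product of finite extensions $\LL_\nu$ of $\LL$. By the Newton--Puiseux theorem, each factor is either $\C((t))$, or $\R((t))$ with $\tau=\pm t^k$. We call these factors {\it complex} and {\it real}, respectively.

Each factor gives a solution $(z^\nu,\omega^\nu)$ of (\ref{FJ}) over $\LL_\nu$. We scale it so that one entry of $z^\nu$ and one entry of $\omega^\nu$ equal $1$. All entries are then algebraic over $\R(\tau)$. A Laurent series that is algebraic over $\R(t)$ converges for small $t\ne0$. A real factor therefore gives a real solution of (\ref{FJ}), with parameter $\tau=\pm t^k$, for every small real $t\ne0$ of {\it either} sign.

\subsection{An extended S-Lemma with several constraints}\label{sec:2.2}
In the congruences below, a {\it multiplier} is a real polynomial of degree less than $2R$ in $\tau$. Its bidegree is the one that gives its term the bidegree of the left side. Let $\Psi$ be the vector of all monomials in $(\tau,z,\omega)$ of bidegree $(a,b)$ and of degree less than $2R$ in $\tau$.

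\begin{theorem}[Extended S-Lemma]\label{main}
Let (P) be well-defined. For each $\lambda\in\R$, the following are equivalent.

(i) The system $f_1(x)-\lambda f_2(x)<0$, $u_i\le g_i(x)\le v_i$ $(i=1,\dots,m)$ is unsolvable.

(ii) There are a matrix $Y\succeq0$ and multipliers $\rho_i(\tau,z,\omega)$ such that
\begin{equation}\label{cert}
\tau^R|z|^{2a-2}|\omega|^{2b}\,(Q_{p+1}-\lambda Q_{p+2})\equiv
\Psi^TY\Psi+\sum_{i=1}^{N+p}\rho_iE_i\pmod{\tau^{2R}} .
\end{equation}
When they hold, $Y$ can be chosen of rank at most two.
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i). Fix $x\in X$. For small $\tau>0$, evaluate (\ref{cert}) at the unit vectors $z_\tau,\omega_\tau$ of Lemma~\ref{pert}(c). The $E_i$ vanish there, and $\Psi^TY\Psi\ge0$. The two sides differ by $\tau^{2R}$ times a fixed polynomial, so
\[
\tau^R(\lambda_\tau-\lambda)\,Q_{p+2}(z_\tau)\ge-C\tau^{2R}.
\]
By Lemma~\ref{pert}(a) and (c),
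\[
\lambda\le\lambda_\tau+O(\tau^{R-2K+2})\le\frac{f_1(x)}{f_2(x)}+O(\tau^2).
\]
Letting $\tau\to0$ gives $f_1(x)-\lambda f_2(x)\ge0$.

(i)$\Rightarrow$(ii). Now $\lambda\le\lambda^*$. Put
\[
U=|z|^{2a-2}|\omega|^{2b}(Q_{p+1}-\lambda Q_{p+2}),\qquad \phi=\tau^{2M}U/\theta^2\in\mathcal A'.
\]
By Lemma~\ref{poles}(a), $\phi$ is integral over $\R[[\tau]]$. We claim that $\phi=\alpha^2+\beta^2$ with $\alpha,\beta\in\mathcal A'$ integral. It is enough to check this in each factor.

In a complex factor, take $\alpha=(1+\phi)/2$ and $\beta=\sqrt{-1}\,(1-\phi)/2$. In a real factor, $\phi$ is a convergent power series in $t$. For small real $t\ne0$, the point $z^\nu(t)/|z^\nu(t)|$ lies in $V_\tau$ with $\tau=\pm t^k$. By Lemma~\ref{pert}(b), $\phi(t)>0$ for both signs of $t$. Thus $\phi$ has even order and a positive leading coefficient, so it is a square in $\R[[t]]$. This proves the claim.

By Lemma~\ref{poles}(b), $\alpha=G_1/(\tau^M\theta)$ and $\beta=G_2/(\tau^M\theta)$, where $G_1,G_2\in S_{a,b}$ have coefficients in $\R[[\tau]]$. Then $\tau^{4M}U-G_1^2-G_2^2$ vanishes on $Z$. By Lemma~\ref{koszul}, it lies in $I_{2a,2b}$ over $\LL$. Since $M$ is even and $M\ge2Ks$, fact (C) gives
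\[
\tau^{5M}U=(\tau^{M/2}G_1)^2+(\tau^{M/2}G_2)^2+\sum_i\rho_iE_i ,
\]
where the $\rho_i$ have coefficients in $\R[[\tau]]$. Truncating all power series modulo $\tau^{2R}$ yields (\ref{cert}), with $Y$ of rank at most two.
\end{proof}

Comparing coefficients turns (\ref{cert}) into linear equations in $\lambda$, $Y$ and the coefficients of the $\rho_i$. There are at most $2Rs$ equations, and $Y$ has order at most $2Rs$. The data of (P) enter only through the $Q_j$, and they do so affinely. We obtain the following.

\begin{theorem}\label{value}
For every well-defined (P),
\begin{equation}\label{SDP1}
\lambda^*=\sup\{\lambda\in\R:\ (\ref{cert})\hbox{ holds for some }Y\succeq0\hbox{ and some multipliers }\rho_i\}.
\end{equation}
This SDP has size $(n+m)^{O(m)}$, and its coefficients are affine in the data of (P). It is infeasible exactly when (P) is unbounded below, and unbounded exactly when $X=\emptyset$. In all other cases its supremum is attained.
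\end{theorem}

\begin{rem}
For $m=1$, Theorems~\ref{main} and \ref{value} need neither Assumption A nor Assumption B, and they have none of the exceptional cases found in \cite{XWS}. The price is that scalar multipliers are replaced by polynomial ones. With $f_2=1$ and $\lambda=0$, Theorem~\ref{main} characterizes the nonnegativity of a quadratic function on any set defined by $m$ quadratic equations or non-strict inequalities.
\end{rem}

\subsection{An example}\label{sec:2.3}
Neither scalar multipliers nor the unperturbed optimality conditions can replace (\ref{cert}).

\begin{exam}
Let $f_2=1$, and consider
\[
\inf\{x_1^2+(x_3-1)^2+x_4x_5:\ x_1x_2-x_3=0,\ x_4\ge0,\ x_5\ge0\}.
\]
\end{exam}
The objective is positive on $X$ and tends to $0$ along $(t,1/t,1,0,0)$ as $t\to0$. Thus $\lambda^*=0$ is unattained. Every Lagrangian with scalar multipliers is unbounded below in $(x_4,x_5)$, so the analogue of (\ref{scalar}) gives the bound $-\infty$.

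The constraint gradients are everywhere independent. The optimality conditions force $x_1=x_2=x_3=0$ and $x_4x_5=0$. Restricting the problem to its Fritz John points therefore gives the wrong value $1$. By Theorem~\ref{main}, (\ref{cert}) is feasible exactly for $\lambda\le0$.

\section{An SDP formulation with strong duality}\label{sec:3}
The program (\ref{SDP1}) is exact but degenerate. For forms $G,G'$ of bidegree $(a,b)$ and $\eta>0$,
\[
\tau^RGG'\equiv\Big(\eta G+\frac{\tau^RG'}{2\eta}\Big)^2-\eta^2G^2\pmod{\tau^{2R}}.
\]
Letting $\eta\to0$ shows that (\ref{cert}) can be satisfied approximately for every $\lambda$. The cause is that, after division by $\tau^R$, the squares may blow up as $\tau\to0$. We now exclude this by linear equations.

Let $\mathcal S$ be the space of real polynomials $G(\tau,z,\omega)$, of bidegree $(a,b)$ and of degree less than $2R$ in $\tau$, with the following property. There are multipliers $\gamma_i$ and $\rho_{i\zeta}$ such that, for each of the $N+p+3$ variables $\zeta\in\{\tau,z_l,\omega_j\}$,
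\begin{equation}\label{flat}
\tau^{R+M+1}\theta^2\,\frac{\partial}{\partial\zeta}\Big(\frac{G}{\tau^M\theta}\Big)\equiv
\sum_i\gamma_i\frac{\partial E_i}{\partial\zeta}+\sum_i\rho_{i\zeta}E_i\pmod{\tau^{2R}}.
\end{equation}
The left side is a polynomial that depends linearly on $G$. Clearly $\tau^M\theta\in\mathcal S$.

\begin{lemma}\label{constants}
(a) Let $\tau\mapsto(z_\tau,\omega_\tau)$, for small $\tau>0$, be a semialgebraic family of real unit vectors solving (\ref{FJ}). For each $G\in\mathcal S$, the function $G/(\tau^M\theta)$ has a finite limit along this family as $\tau\to0$.

(b) There is $J\in S_{a,b}$ with coefficients in $\R[[\tau]]$ such that $J^2+\tau^{2M}\theta^2$ vanishes at $(z^\nu,\omega^\nu)$ for every complex factor, and the truncation of $J$ modulo $\tau^{2R}$ belongs to $\mathcal S$.
\end{lemma}
\begin{proof}
(a) Near $\tau=0^+$, a bounded semialgebraic function is a convergent Puiseux series without negative powers. Its derivative is therefore $O(1/\tau)$. Multiply (\ref{flat}) by $d\zeta/d\tau$ and sum over $\zeta$. The right side gives zero, because the $E_i$ vanish identically along the family. Since $\theta\ge1$, the derivative of $G/(\tau^M\theta)$ along the family is $O(\tau^{R-M-2})$. It is bounded, so the limit exists.

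(b) The element of $\mathcal A'$ equal to $\sqrt{-1}$ in the complex factors and to $0$ in the real ones is integral. By Lemma~\ref{poles}(b), it is represented by $\Phi=J/(\tau^M\theta)$, where $J$ has coefficients in $\R[[\tau]]$. This gives the first property.

Extend $d/d\tau$ to $\LL_\nu$, and denote it by a dot. The Jacobian of the $E_i$ in $(\tau,z,\omega)$ at $(z^\nu,\omega^\nu)$ has rank $N+p$. Its kernel is therefore spanned by
\[
(0,z^\nu,0),\qquad(0,0,\omega^\nu),\qquad(1,\dot z^\nu,\dot\omega^\nu).
\]
The gradient of $\Phi$ annihilates the first two vectors because $\Phi$ is homogeneous of degree zero in $z$ and in $\omega$. It annihilates the third because $\Phi(\tau,z^\nu,\omega^\nu)$ is constant. Hence $\tau^{M+1}\theta^2\nabla\Phi$ is a linear combination of the $\nabla E_i$ at each $(z^\nu,\omega^\nu)$.

By Lemma~\ref{koszul}, the coefficients of these combinations are the values of forms $\gamma_i$ over $\LL$ of the required bidegrees. By the same lemma, each entry of $\tau^{M+1}\theta^2\nabla\Phi-\sum_i\gamma_i\nabla E_i$ then lies in the ideal of the $E_i$. Thus a linear system for the $\gamma_i$ and $\rho_{i\zeta}$, with at most $(N+p+3)s\le s^2$ rows, is solvable over $\LL$. Since $R\ge2Ks^2$, fact (C) and truncation give (\ref{flat}).
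\end{proof}

Introduce one more variable $y$, which stands for the objective value. Let
\[
\mathcal G={\rm span}\{\tau^iy^jG:\ 0\le i<R,\ 0\le j\le s,\ G\in\mathcal S\}.
\]
Let $\widehat\Psi$ list the monomials of bidegree $(a,b)$ that have degree less than $3R$ in $\tau$ and at most $s$ in $y$. Consider the conditions
\begin{gather}
\hbox{every entry of }Y\widehat\Psi\hbox{ belongs to }\mathcal G,\label{range}\\
\begin{split}
\tau^R\Big(\tau^{2M}\theta^2&\big(y-\lambda-\tau\,r(\tau,y)\big)-\widehat\Psi^TY\widehat\Psi\Big)\\
&\equiv\rho_0\,(yQ_{p+2}-Q_{p+1})+\sum_{i=1}^{N+p}\rho_iE_i\pmod{\tau^{2R}} .
\end{split}\label{cert2}
\end{gather}
Here $Y$ is symmetric, and $r$ is a real polynomial of degree less than $R$ in $\tau$. The multipliers may now depend on $y$, and every term has degree at most $2s$ in $y$. Using copies of (\ref{flat}), we can write (\ref{range}) as linear equations in additional free variables. Hence
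\begin{equation}\label{SDP2}
\sup\{\lambda\in\R:\ (\ref{range})\hbox{ and }(\ref{cert2})\hbox{ hold with }Y\succeq0\}
\end{equation}
is an SDP of size $(n+m)^{O(m)}$ whose coefficients are affine in the data.

\begin{theorem}\label{dual}
Let (P) be well-defined, with $\lambda^*$ finite. Then (\ref{SDP2}) and its conic dual both have value $\lambda^*$. The dual value is attained by a matrix of rank at most one.
\end{theorem}
\begin{proof}
We first show that every $\lambda<\lambda^*$ is feasible. For each real factor, let $y_\nu=Q_{p+1}(z^\nu)/Q_{p+2}(z^\nu)\in\R((t))$. By Lemma~\ref{pert}, the denominator is nonzero and $y_\nu(t)>\lambda^*$ for small real $t\ne0$. So $y_\nu$ either has a pole or has a constant term at least $\lambda^*$. Its conjugates over $\LL$ are obtained by multiplying $t$ by roots of unity, and they have the same order and constant term.

Multiply $y-\lambda^*$ by the minimal polynomials over $\LL$ of all these $y_\nu$. Scale the product by a power of $\tau$ to get $\chi\in\R[[\tau]][y]$ with $\chi_0=\chi|_{\tau=0}\ne0$. Then $\deg\chi\le\dim\mathcal A+1\le s$. The roots of $\chi_0$ are the constant terms of those roots of $\chi$ that have no pole. Hence $\chi_0$ is nonconstant, and all its roots lie in $[\lambda^*,\infty)$.

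It follows that $(\lambda-y)/\chi_0(y)^2$ is bounded on $(-\infty,\lambda]$. For a large $C$, the univariate polynomial $\sigma_0=y-\lambda+C\chi_0^2$ is thus nonnegative. It is a sum of squares of polynomials of degree at most $s$. Define $r\in\R[[\tau]][y]$ and $\sigma$ by
\[
\tau r=C(\chi^2-\chi_0^2),\qquad \sigma=(\tau^M\theta)^2\sigma_0+C(\chi J)^2 ,
\]
with $J$ from Lemma~\ref{constants}(b). Then
\[
\tau^{2M}\theta^2(y-\lambda-\tau r)-\sigma=-C\chi^2\,(J^2+\tau^{2M}\theta^2).
\]
Evaluate the right side at $(z^\nu,\omega^\nu)$. For a complex factor it is zero. For a real factor it is divisible in $\LL_\nu[y]$ by $yQ_{p+2}(z^\nu)-Q_{p+1}(z^\nu)$. Interpolate the quotients by Lemma~\ref{koszul}, one power of $y$ at a time, using the value zero for complex factors. The same lemma then shows that the right side has the form $\rho_0(yQ_{p+2}-Q_{p+1})+\sum_i\rho_iE_i$ over $\LL$.

This linear system has at most $(2s+1)s\le3s^2$ rows, and $R\ge6Ks^2$. By (C), after multiplication by $\tau^R$ the multipliers can be taken over $\R[[\tau]]$. Truncate $\chi$ and $r$ modulo $\tau^R$, and truncate $J$ and the multipliers modulo $\tau^{2R}$. Then $\sigma$ becomes a sum of squares of elements of $\mathcal G$. The corresponding Gram matrix $Y\succeq0$ satisfies (\ref{range}) and (\ref{cert2}).

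We turn to the dual. By semialgebraic choice, select the pairs $(z_\tau,\omega_\tau)$ of Lemma~\ref{pert}(c) as a semialgebraic family, and set $y=\lambda_\tau$. By Lemma~\ref{pert}(b) and (c), $\lambda_\tau\to\lambda^*$. Let the columns of a matrix $W$ be the coefficient vectors of a basis of $\mathcal G$. By Lemma~\ref{constants}(a), $W^T\widehat\Psi/(\tau^M\theta)$ converges along the family. Since $W$ has full column rank, the limit equals $W^T\ell$ for some real vector $\ell$.

Take any solution of the linear conditions (\ref{range}) and (\ref{cert2}), with $Y$ not necessarily positive semi-definite. By (\ref{range}) and symmetry, $Y=WY'W^T$ for some $Y'$. Evaluate (\ref{cert2}) along the family, divide by $\tau^{R+2M}\theta^2$, and let $\tau\to0$. Since $R>2M$, we obtain
\[
\lambda+(\ell\ell^T)\bullet Y=\lambda^* .
\]
This equation holds on the whole nonempty affine space defined by the linear constraints of (\ref{SDP2}). It is therefore a linear combination of those constraints. In other words, $\ell\ell^T\succeq0$ is the matrix of a dual feasible solution with value $\lambda^*$. Weak duality and the first part complete the proof.
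\end{proof}

\begin{rem}
The constraints of both programs depend on the objective of (P), so neither describes a convex hull of $X$. Their sizes, although polynomial for fixed $m$, are far too large for computation. We make no claim about the running time or stability of numerical SDP solvers on them.
\end{rem}

\section{On well-definedness and attainment of (P)}\label{sec:4}
In \cite{NSX}, well-definedness was characterized for one inequality constraint, under the Slater condition and simultaneous diagonalizability. For a single constraint the question is now covered by \cite{WSN}. The next result applies to every $m$. We call an SDP {\it small} if it is the instance of (\ref{cert}) or (\ref{SDP1}) belonging to a problem with at most $n$ variables and $m+2$ constraints.

\begin{theorem}\label{attain}
(a) The feasibility of one small SDP is equivalent to the well-definedness of (P).

(b) Let (P) be well-defined, with $\lambda^*$ finite and known. The feasibility of one small SDP is equivalent to $\lambda^*$ being unattained.

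(c) If $\lambda^*$ is attained, an optimal solution is determined by the exact values of $n+1$ further small SDPs.
\end{theorem}
\begin{proof}
Theorem~\ref{main} with numerator $0$, denominator $1$ and $\lambda=1$ says that (\ref{cert}) is feasible exactly when the constraint set is empty. Apply this to $X\cap\{f_2\le0\}$ for (a), and to $X^*=X\cap\{f_1-\lambda^*f_2\le0\}$ for (b).

For (c), compute $\varrho=\min\{|x|^2:x\in X^*\}$ by Theorem~\ref{value}. The minimum is attained because $X^*$ is closed and nonempty. Hence $X^*\cap\{|x|^2\le\varrho\}$ is a nonempty compact set given by $m+2$ constraints. Minimize $x_1$ over it, substitute the resulting value, and continue with $x_2,\dots,x_n$. Each substitution leaves a nonempty compact set and adds no constraint.
\end{proof}

The sign condition on the denominator can also be dropped, and several ratios can be treated together.

\begin{corollary}
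Let $f_{1i},f_{2i}$, $i=1,\dots,k$, be arbitrary quadratic functions. Consider the infimum of $\sum_if_{1i}/f_{2i}$, or of $\max_if_{1i}/f_{2i}$, over the points of $X$ where no denominator vanishes. It is the value of an explicit SDP of size $(n+m+k)^{O(m+k)}$ whose coefficients are affine in the data.
\end{corollary}
\begin{proof}
Introduce variables $r_i,r_i',\eta_i$ and the $3k$ quadratic equations
\[
r_i=f_{2i}(x),\qquad r_ir_i'=1,\qquad r_i\eta_i=f_{1i}(x).
\]
For the sum, minimize $\sum_i\eta_i$. For the maximum, minimize a further variable $\eta_0$ subject to $\eta_0\ge\eta_i$ for all $i$. Theorem~\ref{value} applies to both problems with denominator $1$.
\end{proof}

\section{Conclusion and Further Research}\label{sec:5}
An S-lemma and an exact SDP of polynomial size exist for quadratic fractional programming with any fixed number of quadratic constraints, with no regularity assumption. Two facts make this possible. The perturbed Fritz John system can be handled in a degree in $z$ that does not depend on $n$. Also, only polynomially many powers of the perturbation parameter matter.

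A polynomial dependence on $m$ should not be expected, since $n$ quadratic equations express binary variables. On the other hand, the exponents in (\ref{const}) are worst-case bounds and have not been optimized. It would be useful to find classes of problems for which a few powers of $\tau$ suffice. Another question is whether Theorem~\ref{dual} has a version that is small and stable enough for numerical use.

\end{document}
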